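\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{{\cal G}}
\def\Q{{\cal Q}}
\def\t{^{\intercal}}
\def\one{{\bf 1}}

\begin{document}

\title{\bf The Quadratic Graver Cone of a Totally Unimodular Matrix,
Linkless Embeddings, and Nonseparable Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the dual quadratic Graver cone of Lee, Onn, Romanchuk and
Weismantel for every totally unimodular matrix. On the kernel of the matrix,
its extreme rays are the squares of the variables, together with two
{\em linking forms} for each contraction to a cubic, cyclically
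$4$-edge-connected graph that is nonplanar but has a linkless embedding in
$\R^3$. We then show that every quadratic function in the cone can be
minimized over the integer points of a totally unimodular system in polynomial
time. The Graver basis, which may be exponentially large, is not needed.
\end{abstract}

\section{Introduction}

We study the quadratic integer program
\begin{equation}\label{QIP}
\min\left\{x\t Vx+w\t x+a\ :\ x\in\Z^n,\ Ax=b,\ l\leq x\leq u\right\}
\end{equation}
with integer data, $V$ symmetric, and possibly infinite bounds.
Lee, Onn, Romanchuk and Weismantel \cite{LORW} solve it in polynomial time when
the input includes the Graver basis $\G(A)$ and $V$ belongs to the
{\em dual quadratic Graver cone}
$$\Q^*(A)\ :=\ \{V\ :\ g\t Vh\geq0\ \mbox{ for all distinct }
g,h\in\G(A)\mbox{ with }g\circ h\geq0\},$$
where $g\circ h$ is the coordinatewise product.

Suppose that $A$ is totally unimodular. Then $\G(A)$ is the set of circuits of
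$A$; for a network it lists all cycles. So the running time in \cite{LORW} is
in general exponential in $n$. Separable convex quadratics, which always lie
in the cone, can nevertheless be minimized in polynomial time from $A$ alone,
by a theorem of Hochbaum and Shanthikumar \cite{HS}. This suggests a question
that seems not to have been raised. {\em What else does the cone of a totally
unimodular matrix contain, and can all of it be minimized without the Graver
basis?}

A small example shows that the cone can contain something else.

\begin{proposition}\label{Transport}
Let $A$ be the matrix of the $3\times3$ transportation problem, and let
$\delta(x):=x_{11}x_{22}-x_{12}x_{21}$. The matrix of $2\sum x_{ij}^2+\delta(x)$
lies in $\Q^*(A)$, and this form agrees on $\ker A$ with no separable form.
\end{proposition}
\begin{proof}
The Graver basis consists of the signed cycles of $K_{3,3}$, any two of which
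share an edge. So if $g\circ h\geq0$, the squares contribute at least $2$ to
$g\t Vh$, while $\delta$ contributes at least $-2$. Next, $\delta$ is nonzero
on $\ker A$ but vanishes on the nine $4$-cycles, which are tables of rank one.
If $\sum v_{ij}x_{ij}^2$ vanishes on them, then every $2\times2$ submatrix of
$v$ has sum zero, which forces $v=0$.
\end{proof}

No larger transportation problem has such a form, and neither does a planar
network or the Petersen graph. The explanation is topological.

In Section 2 we restate the problem in terms of quadratic forms on
$L:=\ker A$. We may assume that $L$ is {\em simple}: no coordinate vanishes on
$L$, and no two agree on $L$ up to sign. Indeed, dropping a vanishing or
repeated coordinate does not affect the inequalities defining the cone.
A zero column of $A$ contributes only a square with an arbitrary coefficient,
and can be dropped as well.

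In Section 3 we treat graphs. A loopless graph with at least two vertices is
{\em internally $4$-edge-connected} if it is $3$-edge-connected and each cut of
three edges has a single vertex on one side. We call it {\em exceptional} if,
in addition, it is cubic, nonplanar, and linklessly embeddable in $\R^3$.
The signed crossings of a linkless embedding define a quadratic form $\lambda$
on circulations. Adding to $\pm\lambda$ the least multiples of the squares that
bring it into the cone gives two {\em linking forms} $\lambda^+$ and $\lambda^-$.

In Section 4 we show that these account for everything. Call a set $F$ of
coordinates {\em exceptional} if the projection of $L$ to $\R^F$ is the space
of circulations of an oriented exceptional graph.

\begin{theorem}\label{Structure}
Let $A$ be totally unimodular with $n$ nonzero columns and simple kernel $L$.
Let $\lambda_1^\pm,\dots,\lambda_k^\pm$ be the linking forms of its exceptional
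sets. Then $k\leq\frac12\dim L$, and $V\in\Q^*(A)$ if and only if there are
$v\in\R_+^n$ and $s,t\in\R_+^k$ with
$$x\t Vx\ =\ \sum_{e=1}^n v_ex_e^2+
\sum_{i=1}^k\left(s_i\lambda_i^+(x)+t_i\lambda_i^-(x)\right),\qquad x\in L.$$
This cone of forms on $L$ has dimension $n+k$ and exactly $n+2k$ extreme rays.
\end{theorem}

In Section 5 we answer the algorithmic half of the question. As in
\cite{LORW}, to {\em solve} a program means to find an optimal point or to
report that the feasible set is empty or infinite.

\begin{theorem}\label{Algorithm}
Program (\ref{QIP}) can be solved in polynomial time, without $\G(A)$, for
every totally unimodular $A$ and every integer $V\in\Q^*(A)$.
\end{theorem}

Other tractable nonseparable quadratic programs are known, see \cite{Bal,HSS}.
A common device is to make the objective separable in new variables while
keeping the constraints totally unimodular. Corollary \ref{NoLift} shows that
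no addition of variables achieves this for the nonseparable forms above.

The closest earlier work on the structural side is van der Holst's theorem on
symmetric $2$-cycles \cite{Hol}, see also \cite{HNT}. It concerns
vertex-disjoint cycles, and it supplies the connection with linkless embeddings
for cubic graphs. Our contribution is the passage to arbitrary graphs and
totally unimodular matrices, the description of the cone, and the algorithm.
The algorithm uses a structure theorem of Thilikos and Wiederrecht \cite{TW},
and the degree of its polynomial is very large. Membership of $V$ in $\Q^*(A)$
is assumed and is not tested.

\section{Acute and local forms}

For $x\in\R^E$, $L\subseteq\R^E$ and $F\subseteq E$, we write $x|F$ and $L|F$
for the projections to $\R^F$. The unit vectors are denoted by $\one_e$.
A {\em unit box} is a box with integer bounds $l\leq u\leq l+\one$.
For $p$ in a subspace $L$, let $N(p)$ be the set of integer points of $L$ between
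$\lfloor p\rfloor$ and $\lceil p\rceil$.

A subspace is {\em regular} if it is the kernel of a totally unimodular matrix.
We use the following standard facts, see \cite{Sch}. A subspace $L$ is regular
if and only if every $p\in L$ lies in the convex hull of $N(p)$. Coordinate
projections of a regular space are regular. Its circuits have entries
$0,\pm1$ and form its Graver basis. Each $x\in L$ is a nonnegative combination
of circuits whose nonzero entries have the same signs as those of $x$.

A {\em form} is a quadratic form $q$ on $L$, and $B$ denotes the symmetric
bilinear form with $q(x)=B(x,x)$.

\begin{definition}
A form is {\em separable} if it equals $\sum v_ex_e^2$ on $L$ for some
$v\in\R^E$. It is {\em local} if $B(x,y)=0$ for all $x,y\in L$ with $x\circ y=0$.
It is {\em acute} if $B(x,y)\geq0$ for all $x,y\in L$ with $x\circ y\geq0$.
\end{definition}

The last two conditions need only be checked on circuits. Separable forms and
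acute forms are local. If $q$ is local, then $q+M\sum x_e^2$ is acute for large
$M$. A local or acute form on $L|F$ remains so when regarded as a form on $L$.

Our first lemma shows that, under the hypotheses of Theorem \ref{Structure},
we have $V\in\Q^*(A)$ exactly when $x\t Vx$ is acute on $L$.

\begin{lemma}\label{Acute}
Let $L$ be a simple regular space containing no unit vector. If $B(g,h)\geq0$
for all distinct circuits with $g\circ h\geq0$, then $q$ is acute.
\end{lemma}
\begin{proof}
We must show $B(c,c)\geq0$ for each circuit $c$. Changing signs of coordinates,
assume $c\geq0$. Its support has at least two elements, so by simplicity some
$y\in L$ is nonconstant on it, with minimum $\alpha$ and maximum $\beta$.
Both $y-\alpha c$ and $\beta c-y$ are nonnegative on the support of $c$ and
vanish somewhere on it. Hence both are nonnegative combinations of circuits
$g\neq c$ with $g\circ c\geq0$. Adding them gives $(\beta-\alpha)B(c,c)\geq0$.
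\end{proof}

For a function $f$ on the integer points of a regular space $L$, put
$$\bar f(p)\ :=\ \min\Big\{\sum_{z\in N(p)}\mu_zf(z)\ :\
\mu\geq0,\ \sum\mu_z=1,\ \sum\mu_zz=p\Big\},\qquad p\in L.$$
On each unit box this is the convex envelope of $f$, so $\bar f$ is continuous
and piecewise linear. When $\bar f$ is convex, $f$ is called
{\em integrally convex}. By a criterion of Favati and Tardella \cite{FT}, in the
version for integrally convex domains in \cite{MMTT} (see also \cite{MT}), this
holds if and only if $\bar f(\frac{x+y}2)\leq\frac12(f(x)+f(y))$ for all
integer $x,y\in L$.

\begin{lemma}\label{Convex}
A local form $q$ on a regular space is acute if and only if $\bar q$ is convex.
\end{lemma}
\begin{proof}
Whenever $x+y=z+z'$ we have
\begin{equation}\label{Exchange}
q(x)+q(y)-q(z)-q(z')\ =\ 2B(z-x,z'-x).
\end{equation}
Let $x,y\in L$ be integer with midpoint $p$. For $z\in N(p)$, the point
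$z':=2p-z$ is in $N(p)$ too, and $(z-x)\circ(z'-x)\geq0$. If $q$ is acute, then
(\ref{Exchange}) gives
$2\bar q(p)\leq q(z)+q(z')\leq q(x)+q(y)$, and the criterion applies.

Conversely, suppose $\bar q$ is convex, and let $x,y$ be circuits with
$x\circ y\geq0$. Now $|x_e-y_e|\leq1$ for all $e$, so $(z-x)\circ(z'-x)=0$ and
(\ref{Exchange}) vanishes. Since also $q(z)-q(z')=4B(p,z-p)$, we obtain
$$q(z)\ =\ \tfrac12(q(x)+q(y))+2B(p,z-p),\qquad z\in N(p).$$
Therefore $q(x)+q(y)=2\bar q(p)\leq q(0)+q(x+y)$, that is, $B(x,y)\geq0$.
\end{proof}

It follows that the coefficients of the squares can be lowered independently
of one another. This parallels the contraction of zones of a Voronoi
polytope in lattice reduction theory.

\begin{lemma}\label{Reduced}
Let $q$ be a local form on a simple regular space. There is a unique form
$q^\circ$, differing from $q$ by a separable form, such that
$q^\circ+\sum v_ex_e^2$ is acute if and only if $v\geq0$. For every $e$ there
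are circuits $g,h$ with $g\circ h=\one_e$ and $B^\circ(g,h)=0$.
\end{lemma}
\begin{proof}
Let $q_v:=q+\sum v_ex_e^2$, and let $\psi$ be the piecewise linear function
that interpolates the square function at the integers. Then
$\bar q_v=\bar q+\sum v_e\psi(x_e)$. By simplicity, the hyperplanes
$\{x\in L:x_e=j\}$, for $e\in E$ and $j\in\Z$, are distinct. By continuity,
convexity of $\bar q_v$ can be tested on segments that cross them one at a
time. Between crossings $\bar q_v$ is convex. At a crossing of $x_e=j$ its
slope must not decrease, and this condition is a lower bound on $v_e$ alone.
Every $e$ has such a crossing, and $q_v$ is acute for large $v$.
So by Lemma \ref{Convex}, the set of $v$ with $q_v$ acute is an orthant
$v^*+\R_+^E$. Put $q^\circ:=q_{v^*}$.

The same orthant is defined by the finitely many inequalities
$B(g,h)+(g\circ h)\t v\geq0$, over circuits with $g\circ h\geq0$. One of them
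defines the facet $v_e\geq v_e^*$, and this gives the last statement.
\end{proof}

We call $q^\circ$ the {\em reduced form} of $q$. A pair with $g\circ h=\one_e$
reads off the coefficient of $x_e^2$ in any separable form. So on a simple
regular space the squares are linearly independent, and $\sum v_ex_e^2$ is
acute only if $v\geq0$.

\begin{corollary}\label{NoLift}
Let $L$ be regular and let $q$ be a local form on $L|F$. If $q$ is separable
on $L$, then it is separable on $L|F$.
\end{corollary}
\begin{proof}
Make $L$ simple, keeping coordinates in $F$ whenever there is a choice.
Write $q=\sum v_ex_e^2$. For $e\notin F$ take $g\circ h=\one_e$.
Then $g|F$ and $h|F$ have disjoint supports, so $v_e=B(g,h)=0$.
\end{proof}

\begin{example}{\bf The $3\times3$ transportation problem.}
Two pairs of cycles of $K_{3,3}$ meet exactly in the edge $33$. They are the
$4$-cycles through $11$ and $22$, and those through $12$ and $21$. The bilinear
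form of $\delta$ has the values $\frac12$ and $-\frac12$ on these pairs.
On $\ker A$, permuting rows or columns changes $\delta$ only by a sign. So by
Lemma \ref{Reduced}, $\sum v_{ij}x_{ij}^2+\tau\delta$ is acute if and only if
all $v_{ij}\geq|\tau|/2$. Both reduced forms are forms of the root lattice
$D_4$. They are familiar from Voronoi's classification of four-dimensional
lattices, see \cite{Val}.
\end{example}

\section{Directed graphs and linking forms}

All graphs carry an arbitrary orientation and may have parallel edges.
Let $Z(G)$ be the space of circulations of $G$. Its orthogonal complement is
the {\em cut space}, spanned by the rows $r_u$ of the incidence matrix.
Projecting $Z(G)$ to a set of edges amounts to contracting the other edges.
The space $Z(G)$ is simple if and only if $G$ has no cut of one or two edges.

\begin{lemma}\label{Cuts}
Every local form on a cut space is separable. In particular, this holds
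for $Z(G)$ when $G$ is planar.
\end{lemma}
\begin{proof}
Locality gives $B(r_u,r_{u'})=0$ for distinct nonadjacent $u,u'$. Subtracting a
separable form, we get the same for adjacent $u,u'$. Since $\sum r_u=0$, we then
have $B(r_u,r_u)=0$ too. For planar $G$, use the dual graph.
\end{proof}

A {\em symmetric $2$-cycle} of $G$ is a symmetric $E\times E$ matrix $D$ whose
rows lie in $Z(G)$ and which has $D_{e,e'}=0$ whenever $e,e'$ share a vertex.
One example is the {\em circuit pair} $gh\t+hg\t$ of two vertex-disjoint cycles.
A subdivided $K_{3,3}$ gives another, a {\em Kuratowski $2$-cycle}. It has
$D_{e,e'}=\pm1$ if $e,e'$ lie on paths representing disjoint edges of
$K_{3,3}$, and $D_{e,e'}=0$ otherwise.

We quote the following theorem of van der Holst \cite{Hol}, restated in
\cite[Theorem 1.3]{HNT}. It is proved there over $\Z$ and for all
Kuratowski-connected graphs. The graphs below are internally $4$-connected and
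therefore belong to that class.

\begin{proposition}\label{Holst}
Let $G$ be cubic, nonplanar and internally $4$-edge-connected. Its symmetric
$2$-cycles are spanned by the circuit pairs and one Kuratowski $2$-cycle.
If $G$ has no linkless embedding, then the circuit pairs suffice.
\end{proposition}

For an exceptional graph, fix a linkless embedding and a generic plane diagram
of it. Let crossing $c$ have sign $\epsilon_c$ and involve the edges
$e(c),e'(c)$. Define
$$\lambda(x)\ :=\ \sum_c\epsilon_c\,x_{e(c)}x_{e'(c)},\qquad
\lambda^+:=\lambda^\circ,\qquad\lambda^-:=(-\lambda)^\circ.$$
The next lemma justifies this definition. It also shows that the pair of rays
spanned by $\lambda^+$ and $\lambda^-$ is independent of the choices.

\begin{lemma}\label{Cubic}
Let $G$ be cubic and internally $4$-edge-connected. If $G$ is exceptional,
then $\lambda$ is local and not separable, and every local form on $Z(G)$ is a
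multiple of $\lambda$ plus a separable form. Otherwise every local form is
separable.
\end{lemma}
\begin{proof}
By Lemma \ref{Cuts} we may assume that $G$ is nonplanar. Forms on $Z(G)$ are
dual to symmetric matrices $D$ with rows in $Z(G)$, by the pairing that sends
$x_ex_{e'}$ to $D_{e,e'}$. A form is separable exactly when it annihilates
every such $D$ with zero diagonal.

Take $D$ with zero diagonal, and orient the three edges at a vertex outwards.
They index a symmetric $3\times3$ block with zero diagonal and zero row sums,
and such a block is zero. So the matrices with zero diagonal are precisely the
symmetric $2$-cycles. Local forms annihilate circuit pairs. By Proposition
\ref{Holst}, the local forms modulo the separable ones therefore have dimension
at most one, and dimension zero if $G$ is not exceptional.

Let $G$ be exceptional. Edge-disjoint cycles in a cubic graph are
vertex-disjoint, and the bilinear form of $\lambda$ assigns to them their
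linking number, which is zero. So $\lambda$ is local. Being cubic and
nonplanar, $G$ contains a subdivided $K_{3,3}$. By the parity theorem of
van Kampen and Hanani, every generic drawing of $K_{3,3}$ has an odd number of
crossings between disjoint edges. So $\lambda$ pairs to an odd integer with the
corresponding Kuratowski $2$-cycle, and is not separable.
\end{proof}

One vertex of larger degree is enough to destroy the linking form. To see
this, we expand the vertex into a graph that has no linkless embedding.

\begin{lemma}\label{Noncubic}
If $G$ is internally $4$-edge-connected and not cubic, then every local form
on $Z(G)$ is separable.
\end{lemma}
\begin{proof}
Let $u$ have degree $d\geq4$. Take a cubic internally $4$-edge-connected graph
$R$ with a Petersen minor and a matching of size $d$. Such graphs arise from the
Petersen graph by repeatedly subdividing two disjoint edges and joining the new
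vertices, a standard operation that preserves this connectivity.
Subdivide each matching edge once to get $R'$. Form $G'$ by replacing $u$ with
$R'$ and attaching one former edge of $u$ to each subdivision vertex.

We claim that $G'$ is internally $4$-edge-connected. Let $U$ be a nonempty
proper vertex set with at most three leaving edges. By the connectivity of $R$,
after complementing we may assume that $Y:=U\cap V(R')$ contains at most one
vertex of $R$. If $Y=\emptyset$, then $U$ defines a cut of $G$, and $d\geq4$
forces $|U|=1$. Otherwise $Y$ is a subdivision vertex, a vertex of $R$, or one
of each, adjacent. In these cases, respectively, $2,3,3$ edges of $R'$ leave $Y$,
and $1,0,1$ edges of $G$ are attached to $Y$. Hence at most two edges leave
$U\setminus Y$. As $G$ is $3$-edge-connected, $U=Y$. The third case gives four
leaving edges, so again $|U|=1$.

Doing this at every vertex of degree at least four yields a cubic internally
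$4$-edge-connected graph $G''$ that contracts to $G$. It has a Petersen minor,
and so has no linkless embedding \cite{RST}. A local form on $Z(G)$ is local on
$Z(G'')$, hence separable there by Lemma \ref{Cubic}, and hence separable on
$Z(G)$ by Corollary \ref{NoLift}.
\end{proof}

If $G$ is exceptional and $e$ is any edge, then $G/e$ is internally
$4$-edge-connected with a vertex of degree four. So Lemma \ref{Noncubic}
applies to it.

\begin{lemma}\label{Positive}
If $G$ is exceptional, then $\lambda^++\lambda^-=\sum\kappa_ex_e^2$ with
all $\kappa_e>0$.
\end{lemma}
\begin{proof}
The sum is separable and acute, so $\kappa\geq0$. Suppose $\kappa_e=0$, and let
$x,y$ be circulations whose supports meet at most in $e$. Replacing $y$ by
$-y$ if needed, we have $x\circ y\geq0$. The bilinear forms of $\lambda^+$ and
$\lambda^-$ are nonnegative at $(x,y)$ and sum to zero, so both vanish.
The projection $Z(G)\to Z(G/e)$ is bijective, and we have shown that
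$\lambda^+$ is local on $Z(G/e)$. It is then separable by Lemma
\ref{Noncubic}, contrary to Lemma \ref{Cubic}.
\end{proof}

\begin{example}{\bf Some networks.}
The cone contains only separable forms for the Petersen graph, by Lemma
\ref{Cubic}, and for $K_{p,r}$ with $p\geq3$ and $r\geq4$, by Lemma
\ref{Noncubic}. Every M\"obius ladder on at least six vertices is exceptional.
It has a diagram with one crossing, so $\lambda$ is a single product
$\pm x_ex_{e'}$.
\end{example}

\section{Totally unimodular matrices}

We now follow forms through Seymour's decomposition.

\begin{definition}
Let $L_1\subseteq\R^{E_1}$ and $L_2\subseteq\R^{E_2}$ be regular spaces with the
same projection $W$ to $T:=E_1\cap E_2$. Assume that either $\dim W\leq1$, or
$|T|=3$ and $W$ is a plane $\pm x_a\pm x_b\pm x_c=0$. The space {\em glued}
from $L_1$ and $L_2$ is
$$L\ :=\ \{x\in\R^{E_1\cup E_2}\ :\ x|E_1\in L_1,\ x|E_2\in L_2\}.$$
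\end{definition}

For example, a disjoint union of graphs gives a gluing with $T=\emptyset$.
If $T$ is a minimal cut of at most three edges in a connected graph $G$, then
$Z(G)$ is glued from the spaces of the two graphs obtained by shrinking either
side to a vertex. We call this {\em splitting} $G$ along $T$.

The space $W$ has three elementary properties.
\begin{enumerate}
\item[(i)] Of two vectors in $W$ with disjoint supports, one is zero.
\item[(ii)] Every form on $W$ is separable.
\item[(iii)] The integer points of $W$ in a unit box are affinely independent.
If there are several, each has a coordinate in which it differs from all the others.
\end{enumerate}
For (iii) in the case of a plane, note that after reflections and a translation
the points are among the three unit vectors.

The glued space is regular. Indeed, for $p\in L$, write each $p|E_i$ as a convex
combination of $N(p|E_i)$. By (iii) the two combinations induce the same
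distribution on $N(p|T)$, so they can be coupled to a convex combination of
$N(p)$ representing $p$.

\begin{lemma}\label{Glue}
Let $L$ be glued from $L_1$ and $L_2$. The local forms on $L$ are the sums
$q_1+q_2$ with $q_i$ local on $L_i$. Such a sum is separable only if both
summands are. If $L$ is simple, then $(q_1+q_2)^\circ=q_1^\circ+q_2^\circ$.
\end{lemma}
\begin{proof}
Let $K_1$ and $K_2$ consist of the vectors of $L$ that vanish on $E_2$ and on
$E_1$, respectively, and write $L=K_1\oplus C\oplus K_2$. Projection identifies
$C$ with $W$ and $K_i\oplus C$ with $L_i$. If $q$ is local, then
$B(K_1,K_2)=0$. So $q=q_1+q_2$, where
$$q_1(k_1+c):=q(k_1+c),\qquad q_2(k_2+c):=q(k_2+c)-q(c).$$
Let $x,y\in L_i$ have disjoint supports. By (i) we may assume $x\in K_i$. Then
their representatives in $L$ have disjoint supports as well, and
$B_i(x,y)=B(x,y)=0$. So each $q_i$ is local. The converse is clear.

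If $q_1+q_2$ is separable, then after subtracting separable forms from the
summands we have $q_1=-q_2$. Both then depend only on $x|T$, and (ii) applies.

The form $q_1^\circ+q_2^\circ$ is acute. To see that it is reduced, it suffices
to find, for each $e$, vectors $g,h\in L$ with $g\circ h=\one_e$ on which its
bilinear form vanishes. If $e\in E_1\setminus T$, take the pair in $L_1$ given
by Lemma \ref{Reduced}. By (i) one member vanishes on $T$. Extend it by zero and
extend the other arbitrarily. The case $e\in E_2\setminus T$ is symmetric.
If $e\in T$, take such pairs in both $L_1$ and $L_2$, normalized by
$g_e=h_e=1$. By simplicity, either $T=\{e\}$, or $W$ is a plane and
$T=\{e,a,b\}$. In the latter case the two members of each pair have supports
$\{e,a\}$ and $\{e,b\}$ in $T$. So in both cases the pairs agree on $T$, up to
order, and can be joined.
\end{proof}

One sporadic space occurs in the decomposition. The space $R_{10}$ is the image
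of $\R^6$ under the ten functionals
$\frac12(\sum_{i\in I}p_i-\sum_{i\notin I}p_i)$, where $|I|=3$ and $1\in I$.
It is isomorphic to $\R^6/\R\one$, so its forms have dimension $15$.
The images of $\one_i+\one_j$ and $\one_i-\one_j$ have disjoint supports.
Hence a local form takes equal values on the images of $\one_1,\dots,\one_6$.
These are five independent conditions, and the ten squares are independent.
So every local form on $R_{10}$ is separable.

Call a simple space {\em basic} if, up to signs of coordinates, it is a cut
space, $R_{10}$, or $Z(G)$ with $G$ internally $4$-edge-connected.

\begin{lemma}\label{Seymour}
Given a simple regular space $L\subseteq\R^E$, one can find in polynomial time
a simple regular space $\hat L\subseteq\R^{\hat E}$, with $E\subseteq\hat E$,
that projects bijectively onto $L$, together with a construction of $\hat L$ by
successive gluings of basic spaces. The projection is also a bijection on
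integer points.
\end{lemma}
\begin{proof}
Apply Seymour's theorem \cite{Sey} to the matroid of the coordinate functionals
of $L$, which determines $L$ up to signs. Unless $L$ is a circulation space, a
cut space or $R_{10}$, this matroid is a $1$-, $2$- or $3$-sum of smaller
regular matroids. Retain the set $T$ of $0$, $1$ or $3$ common elements that the
sum deletes. This gives a space glued from two regular spaces, each with fewer
coordinates than $L$, that projects bijectively onto $L$.

Make the two parts simple, identifying repeated coordinates with those of $T$,
treat them recursively, and glue the results along $T$. The outcome is simple.
Indeed, a coordinate repeated across the two parts would depend only on $x|T$,
whereas a simple regular space of dimension $0,1,2$ has at most $0,1,3$
coordinates, respectively. For a circulation space, separate the loops and the
components, and split along cuts of three edges until every graph is internally
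$4$-edge-connected. All this takes polynomial time, see \cite{Sch,Tru}.

Finally, if $p\in\hat L$ projects to an integer point, then all of $N(p)$
projects to that point. By injectivity, $p$ is integer.
\end{proof}

We can now prove the structure theorem. By Lemma \ref{Acute}, it may be
stated as follows.

\medskip\noindent{\bf Theorem \ref{Structure}.}
{\it Let $L\subseteq\R^n$ be simple and regular, with $k$ exceptional sets.
Then $k\leq\frac12\dim L$. The cone of acute forms on $L$ has dimension $n+k$,
and its extreme rays are spanned by the $n$ squares and the $2k$ linking forms.}

\begin{proof}
Let $\hat L$ be as in Lemma \ref{Seymour}. Let $G_1,\dots,G_r$ be the
exceptional graphs among its basic spaces, with edge sets
$F_i\subseteq\hat E$. On all other basic spaces, local forms are separable.
So by Lemmas \ref{Cubic} and \ref{Glue}, the forms $\lambda_1,\dots,\lambda_r$
are a basis of the local forms on $\hat L$ modulo the separable ones.
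Moreover, the reduced form of $\sum\tau_i\lambda_i$ is
$\sum|\tau_i|\lambda_i^\pm$, with the signs of the $\tau_i$. Hence every acute
form on $\hat L$ can be written as
\begin{equation}\label{Rep}
q\ =\ \sum_{e\in\hat E}v_ex_e^2+\sum_{i=1}^r(s_i\lambda_i^++t_i\lambda_i^-),
\qquad v,s,t\geq0.
\end{equation}

We claim that if $q$ is an acute form on $\hat L|F$, then (\ref{Rep}) involves
only coordinates $e\in F$ and sets $F_i\subseteq F$. For large $M$, the form
$q':=M\sum_{e\in F}x_e^2-q$ is also acute on $\hat L|F$, and so has an
expression (\ref{Rep}) with coefficients $v',s',t'$. Add the two expressions.
Independence of the $\lambda_i$ gives $s_i+s_i'=t_i+t_i'=:\rho_i$, so
$$M\sum_{e\in F}x_e^2\ =\ \sum_{e\in\hat E}(v_e+v_e')x_e^2+
\sum_{i=1}^r\rho_i(\lambda_i^++\lambda_i^-).$$
The squares are independent on $\hat L$. Comparing coefficients outside $F$
and using Lemma \ref{Positive} proves the claim.

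Taking $F=E$, we see that the acute forms on $L$ are generated by its squares
and by the $\lambda_i^\pm$ with $F_i\subseteq E$. These $F_i$ are exceptional
sets of $L$, and they are distinct because the $\lambda_i$ are independent.
Conversely, let $F$ be an exceptional set of $L$, with graph $G$. Its linking
forms are not separable on $L|F$, so the claim gives some $F_i\subseteq F$.
If there were an $e\in F\setminus F_i$, then $\lambda_i$ would be a local form on
$Z(G/e)$, and separable by Lemma \ref{Noncubic}. So $F=F_i$.

This identifies the generators and gives the dimension. Each square is extreme,
since it has rank one and acute forms are positive semidefinite.
In an expression (\ref{Rep}) for $\lambda_j^+$, independence gives
$s=t+\one_j$. Then $\sum v_ex_e^2+\sum t_i(\lambda_i^++\lambda_i^-)=0$, so
$v=0$ and $t=0$. Thus $\lambda_j^+$ is extreme, and likewise $\lambda_j^-$.

Finally, an exceptional graph has $\dim Z(G)\geq4$. Gluing spaces of dimensions
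$d_1,d_2$ gives dimension at least $\max\{d_1,d_2,d_1+d_2-2\}$. By induction,
$\dim L=\dim\hat L\geq2r+2$ whenever $r\geq1$, and $k\leq r$.
\end{proof}

\begin{example}{\bf General networks.}
If $G$ is $3$-edge-connected and loopless, no new coordinates are needed.
Split $G$ along cuts of three edges until all pieces are internally
$4$-edge-connected. Then $k$ is the number of pieces that are cubic, nonplanar
and linklessly embeddable.
\end{example}

\section{Minimization without the Graver basis}

By Lemma \ref{Convex}, our objective has a convex extension whose minimum is the
integer optimum. The difficulty is to evaluate this extension, which requires
optimizing over a unit box.

\begin{definition}
A {\em box problem} over a regular space $L$ consists of a unit box, whose set
$S$ of integer points of $L$ is nonempty, and an evaluation oracle for a
function $f:S\to\mathbb{Q}$. It is promised that $f$ is the restriction of a
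local form plus an affine function. The task is to find a minimizer of $f$.
\end{definition}

Running times may depend polynomially on the encoding length of the values of
$f$. In the reductions below, each oracle call is answered by one call to the
original oracle, at a point computable in polynomial time. So encoding lengths
do not grow, and the forms used in the analysis are never computed.

\begin{lemma}\label{Easy}
If every local form on $L$ is separable, then box problems over $L$ can be
solved in polynomial time.
\end{lemma}
\begin{proof}
Each $x_e^2$ is affine on $S$, and hence so is $f$. The set $S$ is the vertex
set of the intersection of $L$ with the box. Use linear programming to find an
affine basis of $S$, interpolate $f$ on it, and solve one more linear program.
\end{proof}

The next lemma is the usual dynamic program over a decomposition. The point is
that it stays within the class of box problems.

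\begin{lemma}\label{DP}
Let $L$ be built by successive gluings from $L_1,\dots,L_r$, which have
positive integer weights $\omega_i$ with sum $\omega$. A box problem over $L$
reduces, in time polynomial in its size and $\omega$, to at most
$(\omega/\omega_i)^2$ box problems over each $L_i$.
\end{lemma}
\begin{proof}
First consider one gluing. Tighten the box by linear programming so that every
bound is attained on $S$. By (iii), each of the at most three integer points
$\pi$ of $W$ in the box then extends to a point $x^\pi\in S$, which we can find.
By Lemma \ref{Glue}, $f(x)=f_1(x|E_1)+f_2(x|E_2)$, where each $f_i$ is a local
form plus an affine function.

For each $\pi$, minimize $f$ over the points of $S$ that agree with $x^\pi$ on
$E_2$. This is a box problem over $L_1$, and its solution $y^\pi$ minimizes
$f_1$ subject to $y|T=\pi$. It remains to minimize
$$z\ \longmapsto\ f(y^{z|T},z)\ =\ f_1(y^{z|T})+f_2(z)$$
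over the integer points $z$ of $L_2$ in the box. By (iii) the first summand is
affine in $z|T$. So this is a box problem over $L_2$.

Thus one side is solved at most three times and the other once. In general,
let the lighter side of each gluing be the one solved three times. The space
$L_i$ lies on the lighter side at most $\log_2(\omega/\omega_i)$ times, which
gives the bound.
\end{proof}

Only exceptional graphs remain. We need three published results about minors.
\begin{enumerate}
\item[(M1)] Linklessly embeddable graphs have no $K_6$ minor. The class is
closed under taking minors, subdividing edges, and $Y\Delta$ exchanges \cite{RST}.
\item[(M2)] There is a constant $c$ such that every graph with no $K_6$ minor
has a tree decomposition in which each torso has Euler genus at most $c$ after
at most $c$ vertices are deleted. This is \cite[Theorem 7]{TW}, which applies
since even $K_7$ is shown there to be a shallow-vortex minor.
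\item[(M3)] If a graph with no $K_6$ minor is embedded in a closed surface
other than the sphere, then some noncontractible simple closed curve meets it
only in vertices, whose number is bounded in terms of the surface. This follows
from \cite{RS}, since $K_6$ embeds in every such surface.
\end{enumerate}

\begin{lemma}\label{Separator}
There is a constant $K$ with the following property. Every exceptional graph
$G$ on $\nu\geq20$ vertices has a set $X$ of at most $K$ edges such that every
cubic internally $4$-edge-connected graph $P$ that has more than $4\nu/5$
vertices and has a subdivision in $G-X$ is planar.
\end{lemma}
\begin{proof}
The line graph $\Lambda$ of $G$ is obtained by subdividing all edges and making a
$Y\Delta$ exchange at each original vertex. So (M1) lets us apply (M2) to
$\Lambda$. Choose a bag $Y\subseteq E(G)$ such that each component of
$\Lambda-Y$ has at most half of the $3\nu/2$ vertices of $\Lambda$. Call the
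components of $G-Y$ {\em clusters}. Each has at most $3\nu/4+1\leq4\nu/5$
vertices.

For $X\subseteq Y$, let $H$ be obtained from $G-X$ by contracting the edges of
all clusters. Its edge set is $Y\setminus X$. Let $R$ be the line graph of $H$.
The edges of $Y$ at a cluster are either pairwise adjacent in $\Lambda$, or are
the neighbors of a component of $\Lambda-Y$. So $R$ is a subgraph of the torso
at $Y$. Start with $X$ equal to the set deleted in (M2). Then $R$ is embedded in a
connected closed surface $\Sigma$ of bounded Euler genus. In particular its
cliques, and hence the degrees of $H$, are bounded. We enlarge $X$ by a bounded
number of edges in each of the first three steps below, updating $H$ and $R$.

{\em Step 1: make every triangle of $R$ separate $\Sigma$.}
If a triangle does not, move its three vertices into $X$, cut $\Sigma$ along it,
and cap the holes. The surface stays connected and its Euler genus drops. So this
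happens at most $c$ times. From now on we keep $\Sigma$ and the embedding of $R$
fixed, apart from deletions.

{\em Step 2: make $H$ planar.}
First we note that $H$ embeds in $\Sigma$. Loops, parallel edges and tree
components may be ignored. In any other component, a spanning unicyclic subgraph
assigns distinct incident edges $e(u)$ to the vertices $u$. Represent the edge
$uu'$ in $R$ by the edge $e(u)e(u')$ if $uu'$ is assigned, and by the path
$e(u),uu',e(u')$ otherwise. This gives a subdivision of the component in $R$.

Now $H$ is a minor of $G$, so (M3) applies. Deleting the vertices on the curve
and cutting along it leaves one or two surfaces of smaller Euler genus.
By induction, deleting a bounded number of vertices makes $H$ planar.
Move their edges into $X$.

{\em Step 3: bound the attachments of the clusters.}
Suppose that, for some cluster $U$, no component of $H-U$ contains more than
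$4\nu/5$ vertices of $G$. Move the edges at $U$ into $X$. Then no component of
$G-X$ has room for $P$, and we are done. So assume that each $U$ has such a
component $J_U$. It contains at least two clusters.

We claim that at most three edges join $U$ to $J_U$. Four such edges would form
a $K_4$ in $R$. The edges of $J_U$ form a connected subgraph of $R$, disjoint
from this $K_4$ and adjacent to each of its vertices. So one region of
$\Sigma\setminus K_4$ would be incident with all four vertices. But every
triangle separates $\Sigma$, so the boundaries of the regions, taken modulo two,
span the three-dimensional cycle space of $K_4$. They sum to zero, so at least
four are nonzero, and each of these uses at least three of the twelve edge
sides. Hence there are exactly four regions, each bounded by a triangle.
This contradiction proves the claim.

{\em Step 4: conclude.}
All the $J_U$ lie in one component $H_0$ of $H$. Ignore loops. In the block tree
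of $H_0$, let each cut vertex $U$ point towards $J_U$. Following the pointers, we
reach a block $H_1$ such that $H_1-U\subseteq J_U$ for all its vertices $U$.
This block is planar and has maximum degree at most three. It arises from the
largest component of $G-X$ by shrinking the connected sets $H_0-J_U$, for $U$ in
$H_1$. Each of these sets has fewer than $\nu/5$ vertices of $G$ and at most
three leaving edges. By the connectivity of $P$, it contains at most one branch
vertex of the subdivision.

So the branch vertices map to distinct vertices of $H_1$, and the edges of $P$
map to edge-disjoint trails. As degrees in $H_1$ are at most three, these trails
are internally disjoint paths. Hence $P$ is planar.
\end{proof}

\begin{lemma}\label{Hard}
Box problems over $Z(G)$, for exceptional $G$, can be solved in polynomial time.
\end{lemma}
\begin{proof}
Let $G$ have $\nu$ vertices. If $\nu<20$, enumerate $S$. Otherwise, for each set
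$X$ of at most $K$ edges, separate $G-X$ into components. Split these for as long
as possible along minimal cuts of at most three edges with at least two vertices
on each side. The resulting {\em pieces} are minors of $G-X$ of maximum degree at
most three, so they have subdivisions in $G-X$.

A piece with at least six vertices is cubic. Otherwise, deleting a vertex of
degree at most two and one of its neighbors would leave at most three
components, and one with at least two vertices would allow a further split.
Since every cut is a disjoint union of minimal cuts, such a piece is also
internally $4$-edge-connected. So every piece is planar or exceptional.
By Lemma \ref{Separator}, we find an $X$ for which all exceptional pieces have at
most $4\nu/5$ vertices.

For each of the at most $2^K$ values of $x|X$ on $S$, find a point of $S$ with
that value and translate it to the origin. This leaves a box problem over
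$Z(G-X)$. Apply Lemma \ref{DP}, giving weight $\max\{1,\nu_i-2\}$ to a piece on
$\nu_i$ vertices. Splitting preserves the sum of the numbers $\nu_i-2$, so the
total weight is at most $\nu$. Solve planar pieces by Lemmas \ref{Cuts} and
\ref{Easy}, and exceptional pieces recursively.

Apart from its recursive calls, each call takes polynomial time. An exceptional
piece has weight at least $\nu_i/2$. So it is called at most
$2^K(2\nu/\nu_i)^2$ times, and $\sum\nu_i\leq2\nu$ over these pieces.
For a large constant $\alpha$, induction now bounds the total number of calls by
$\nu^\alpha$, because
$$1+2^K\sum_i\Big(\frac{2\nu}{\nu_i}\Big)^2\nu_i^\alpha\ \leq\
1+2^{K+3}\Big(\frac45\Big)^{\alpha-3}\nu^\alpha\ \leq\ \nu^\alpha.$$
This proves the lemma.
\end{proof}

It remains to pass from unit boxes to arbitrary bounds.

\medskip\noindent{\bf Theorem \ref{Algorithm}.}
{\it Given a totally unimodular $m\times n$ matrix $A$, an integer matrix
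$V\in\Q^*(A)$, integer $b,w,a$, and integer or infinite bounds $l,u$, one can
solve in polynomial time
$$\min\left\{x\t Vx+w\t x+a\ :\ x\in\Z^n,\ Ax=b,\ l\leq x\leq u\right\}.$$}

\begin{proof}
By total unimodularity, linear programming either shows that the feasible set is
empty or infinite, or provides a feasible point and finite bounds. Translate the
point to the origin. Make $L=\ker A$ simple, merging the bounds of repeated
coordinates. If $\one_e\in L$, then every circuit other than $\pm\one_e$ avoids
$e$, and the inequalities of $\Q^*(A)$ make it orthogonal to $\one_e$ with
respect to $V$. So $x_e$ splits off as a univariate quadratic problem, which we
solve directly. After this, by Lemma \ref{Acute}, the objective $f$ is an acute
form plus an affine function.

Pass to the space $\hat L$ of Lemma \ref{Seymour}. The form stays acute, so
$\bar f$ is convex on $\hat L$ by Lemma \ref{Convex}. Box problems over each
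basic space are solvable in polynomial time, by Lemma \ref{Easy} or Lemma
\ref{Hard}. By Lemma \ref{DP} with unit weights, so are box problems over
$\hat L$.

For rational $p\in\hat L$, let $\Pi_p$ be the convex hull of the points
$(z,f(z))$ with $z\in N(p)$. Every real multiple of a local form is local, so
linear optimization over $\Pi_p$ is a box problem. By the equivalence of
optimization and separation \cite{GLS}, we can therefore compute
$\bar f(p)=\min\{\theta:(p,\theta)\in\Pi_p\}$ in polynomial time.

Let $\Omega:=\{p\in\hat L:l\leq p|E\leq u\}$, and let $f^*$ be the optimal value
of the integer program. For $p\in\Omega$ we have $N(p)\subseteq\Omega$, so the
minimum of $\bar f$ over the polytope $\Omega$ is $f^*$. Apply the ellipsoid
method for convex functions given by evaluation oracles
\cite[Theorem 4.3.13]{GLS} in the affine hull of $\Omega$. In polynomial time it
yields $p\in\Omega$ with $\bar f(p)<f^*+1$. Here an almost feasible output can be
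moved into $\Omega$, since near $\Omega$ the convex function $\bar f$ has a
Lipschitz constant of polynomial encoding length.

A last box problem finds $z\in N(p)$ with $f(z)\leq\bar f(p)<f^*+1$. As $f$ is
integer on integer points, $z|E$ is optimal.
\end{proof}

\end{document}
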